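\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
{\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Var{\mathbb{V}\mathrm{ar}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\textit{\underline{#1}}. }

\title[Concentration for curvature measures]{Kannan--Lov\'asz--Simonovits concentration for the curvature measures of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K$ be a convex body in $\R^d$ and let $1\le j\le d$. Let $\mu_j$ be the $j$th curvature measure of $K$, normalised to have mass one, and let $\Sigma_j$ be its covariance matrix. We prove that every $1$-Lipschitz function on $\R^d$ has exponential tails under $\mu_j$ at the scale $(d/j)\|\Sigma_j\|^{1/2}$. The case $j=d$ is the concentration form of the recent Kannan--Lov\'asz--Simonovits theorem, which our proof uses. Examples in even dimensions show that the factor $d/j$ is optimal for $j\ge\sqrt d$. We deduce that most marginals of $\mu_j$ are asymptotically Gaussian when $j/\sqrt d\to\infty$ and $\|\Sigma_j\|=o(\Tr\Sigma_j)$, and we show that this can fail for $j$ of order $\sqrt d$. We also prove that, if $d\ge3$ and $\partial K$ is smooth, the spectral gap of $\partial K$ is of order $1/\|\Sigma_d\|$, with universal constants. The main tool is the Hadwiger-Wills density of a random section of $K$.

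\medskip
\noindent{\bf Keywords:} convex body, curvature measures, intrinsic volumes, Wills functional, concentration of measure, central limit theorem, spectral gap.
\end{abstract}

\maketitle

\section{Introduction}

Each intrinsic volume of a convex body is the total mass of a measure carried by the body, called a curvature measure. We study how this mass is distributed when the dimension is large. We first recall the geometric definitions, and then describe the random vector from which these measures arise.

\subsection{Curvature measures of a convex body}
Let $K\subset\R^d$ be compact and convex with nonempty interior, and let $\Pi_K$ be the metric projection onto $K$. Write $\kappa_n$ for the volume of the unit ball $\mathbb B^n$. The {\it curvature measures} $\Phi_0(K,\cdot),\dots,\Phi_d(K,\cdot)$ are defined by the local Steiner formula \cite[Chapter 4]{Schneider}
\begin{equation}\label{steiner}
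{\rm Vol}_d\big\{z\in K+r\mathbb B^d:\ \Pi_K(z)\in A\big\}=\sum_{j=0}^d\kappa_{d-j}\,r^{d-j}\,\Phi_j(K,A).
\end{equation}
The same definition applies to compact convex sets with empty interior. The total mass of $\Phi_j(K,\cdot)$ is the intrinsic volume $v_j=v_j(K)$. We set
$$
\mu_j=\frac{\Phi_j(K,\cdot)}{v_j}\quad(0\le j\le d),\qquad\qquad \rho_j=\frac{v_j}{v_{j-1}}\quad(1\le j\le d).
$$
The following descriptions are classical:
\begin{itemize}
\item $\mu_d$ is the uniform law on $K$, and $\mu_{d-1}$ is the normalised surface measure on $\partial K$;
\item for $j<d$, the measure $\mu_j$ is carried by $\partial K$; on a smooth piece of $\partial K$, its density is proportional to the $(d-1-j)$th elementary symmetric function of the principal curvatures;
\item for a polytope, $\Phi_j(K,\cdot)$ is the sum of the Lebesgue measures on the $j$-dimensional faces, each weighted by its external angle.
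\end{itemize}

We write $\E_j$ and $\Var_j$ for the mean and variance under $\mu_j$, and $b_j$ and $\Sigma_j$ for its barycentre and covariance matrix. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\subsection{Projection of the Hadwiger-Wills vector}
Let $X_K$ have the {\it Hadwiger-Wills density} $W(K)^{-1}e^{-\pi\dist^2(\cdot,K)}$, where $W(K)=\sum_jv_j$. Integrating (\ref{steiner}) in $r$ gives, for $s>0$ and $f$ bounded and measurable,
\begin{equation}\label{wills}
\int_{\R^d}f(\Pi_K(z))\,e^{-\pi\dist^2(z,K)/s^2}dz=\sum_{j=0}^ds^{d-j}\int f\,d\Phi_j(K,\cdot).
\end{equation}
Thus $\Pi_K(X_K)$ has law $\sum_j(v_j/W(K))\mu_j$. For a polytope, $\mu_j$ is the law of $\Pi_K(X_K)$ given that the smallest face containing this point has dimension $j$. Lotz, McCoy, Nourdin, Peccati and Tropp \cite{LMNPT} showed that this dimension is concentrated. Garino and Nourdin \cite{GN} proved a central limit theorem in total variation for $\dist^2(X_K,K)$, under a bound on the diameter of $K$. Our question concerns the projected point itself, once $j$ is prescribed.

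For $j=d$, this is a central question of high-dimensional convex geometry. The known answers include Klartag's central limit theorem \cite{Klartag} and the thin-shell theorem \cite{KL}. They culminate in the conjecture of Kannan, Lov\'asz and Simonovits (KLS) \cite{KLS}, proved in 2026 by Bizeul, Klartag and Lehec \cite{BKL} and by Song and Zhang; see also \cite{BK}. By a theorem of E.~Milman \cite{Milman}, it is equivalent to the exponential concentration of $1$-Lipschitz functions at the scale $\|\Sigma_d\|^{1/2}$.

These results rest on log-concavity, which is lost for $j<d$. In that range, limit theorems have been obtained for particular bodies. Naor and Romik \cite{NR} treated the surface measure of the $\ell_p$-balls, and Kabluchko, Marynych and Prochno \cite{KMP} found Maxwell--Poincar\'e--Borel laws for their curvature measures. For $j=d-1$, Kolesnikov and Milman related the KLS problem to inequalities on $\partial K$ \cite{KM1}, and estimated the spectral gap of $\partial K$ in terms of its curvatures \cite{KM2}. We know of no earlier analogue of the KLS theorem for the intermediate curvature measures of a general body.

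\subsection{Our main results}
For $1\le j\le d$, set
$$
\Lambda_j=\|\Sigma_j\|+\frac{\Tr\Sigma_j}{j}+\rho_j^2 .
$$

\begin{theorem}\label{main}
Let $K\subset\R^d$ be a convex body and let $1\le j\le d$. For every $1$-Lipschitz function $f:\R^d\to\R$,
\begin{equation}\label{main1}
\mu_j\big(|f-\E_jf|\ge t\big)\le2\exp\Big(-\frac{c\,t}{\sqrt{\Lambda_j}}\Big),\qquad t\ge0.
\end{equation}
Moreover,
\begin{equation}\label{main2}
\Lambda_j\le C\Big(\|\Sigma_j\|+\frac d{j^2}\Tr\Sigma_j\Big)\le 2C\Big(\frac dj\Big)^2\|\Sigma_j\|.
\end{equation}
\end{theorem}

The ambient dimension does not appear in (\ref{main1}). When $j$ is proportional to $d$, the theorem says that linear functions have the largest fluctuations among Lipschitz functions, up to a constant factor. No smoothness, symmetry or special position is assumed.

A first consequence is a thin-shell estimate, together with a central limit theorem.

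\begin{corollary}\label{clt}
For every convex body $K\subset\R^d$ and every $1\le j\le d$,
\begin{equation}\label{shell}
\E_j\bigg[\Big(\frac{|x-b_j|}{\sqrt{\Tr\Sigma_j}}-1\Big)^2\bigg]\le C\Big(\frac{\|\Sigma_j\|}{\Tr\Sigma_j}+\frac d{j^2}\Big).
\end{equation}
Consider a sequence of triples $(d,K,j)$ along which $j/\sqrt d\to\infty$ and $\|\Sigma_j\|/\Tr\Sigma_j\to0$. If $\theta$ is uniform on $\mathbb S^{d-1}$ and $N\sim\mathcal N(0,1)$, then
\begin{equation}\label{clt1}
\sup_{t\in\R}\Big|\mu_j\Big(\langle x-b_j,\theta\rangle\le t\sqrt{\Tr\Sigma_j/d}\Big)-\mathbb P(N\le t)\Big|\longrightarrow0\quad\mbox{in probability.}
\end{equation}
\end{corollary}

The condition on $\Sigma_j$ holds, for instance, when the symmetry group of $K$ acts irreducibly, since $\Sigma_j$ is then scalar. Both the factor $d/j$ and the threshold $\sqrt d$ are sharp.

\begin{proposition}\label{sharp}
Let $d=2n$ and $K=\{(x',x'')\in\R^n\times\R^n:|x'|+|x''|\le1\}$. All the matrices $\Sigma_j$ are scalar, and the following holds.
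\begin{enumerate}
\item[(a)] For $\sqrt d\le j\le d$, some $1$-Lipschitz function $f$ satisfies $\Var_j(f)\ge c\,(d/j)^2\|\Sigma_j\|$.
\item[(b)] If $A$ is fixed and large enough, then (\ref{clt1}) fails for $j=\lceil A\sqrt d\rceil$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

For the surface measure, the Euclidean distance can be replaced by the geodesic distance. This gives the full KLS statement for convex hypersurfaces.

\begin{theorem}\label{gap}
Let $d\ge3$ and let $K\subset\R^d$ be a convex body with smooth boundary. The first nonzero eigenvalue $\lambda_1(\partial K)$ of the Laplace--Beltrami operator satisfies
$$
\frac c{\|\Sigma_i\|}\le\lambda_1(\partial K)\le\frac C{\|\Sigma_i\|}\qquad\mbox{for both $i=d-1$ and $i=d$.}
$$
\end{theorem}

In view of the KLS theorem, the spectral gap of $\partial K$ and the Neumann spectral gap of $K$ thus agree up to universal constants. For $1\le j\le d-2$ we prove concentration only. We do not obtain a Poincar\'e inequality for $\mu_j$ itself, since the equivalence in \cite{Milman} is not available for these measures.

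\subsection{Sketch of the proof of (\ref{main1})}
One could dilate $K$ so that $j$ is the most likely index, apply the KLS theorem to $X_K$, and condition on the index. This has two defects. The conditioning event may have probability of order $d^{-1/2}$, which costs a factor $\log d$. Also, the resulting bound involves the covariance of a mixture of many curvature measures, and not that of $\mu_j$.

We use instead the Hadwiger-Wills density of $K\cap L$, where $L$ is a random affine subspace of codimension $j-m$. By the Crofton formula, the projected point has law
$$\nu=\sum_ip_i\mu_i,$$
and the scale can be chosen so that the weights $p_i$ are concentrated within $O(\sqrt m)$ of $j$. Although mixtures do not preserve log-concavity in general, the average over $L$ of these densities is log-concave. This allows us to prove a Poincar\'e inequality of KLS type for $\nu$, for every $m$.

Next, an integration by parts on the faces and normal cones compares neighbouring curvature measures. For the relevant indices $i$, it gives
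$$
|\E_iw-\E_{i-1}w|\le\frac C\ell\Big(\|w\|_{L^2(\mu_{i-1})}+\rho_j\|\nabla w\|_{L^2(\mu_i)}\Big),\qquad \ell=\frac{j\rho_j}{(\Tr\Sigma_j+j\rho_j^2)^{1/2}}.
$$
We take $\sqrt m$ to be a small multiple of $\ell$, so that these errors have a small sum. The comparison is then used twice: to bound the Poincar\'e constant of $\nu$ by $C\Lambda_j$, and to carry concentration from $\nu$ back to $\mu_j$.

\subsection{Organisation of the paper}
Section \ref{prelim} lists the known results that we use and proves (\ref{main2}). Section \ref{comments} derives Corollary \ref{clt} and Proposition \ref{sharp}, taking Theorem \ref{main} for granted. The Poincar\'e inequality for random sections is the subject of Section \ref{sections}. Theorems \ref{main} and \ref{gap} are proved in Sections \ref{mainproof} and \ref{gapproof}.

\section{Preliminaries}\label{prelim}

\subsection{Poincar\'e inequalities and log-concave measures}
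The {\it Poincar\'e constant} $C_P(\nu)$ of a probability measure $\nu$ on $\R^d$ is the least constant such that $\Var_\nu(f)\le C_P(\nu)\E_\nu|\nabla f|^2$ for all smooth Lipschitz functions $f$. We measure tails with the norm
$$\|f\|_{\psi_1(\nu)}=\inf\{D>0:\ \E_\nu e^{|f|/D}\le2\}.$$
We have $\|f\|_{L^4(\nu)}\le C\|f\|_{\psi_1(\nu)}$, and hence $\|f-\E_\nu f\|_{\psi_1(\nu)}\le C\|f-a\|_{\psi_1(\nu)}$ for every $a\in\R$. By Jensen's inequality, $\|f\|_{\psi_1(\mu)}\le C_A\|f\|_{\psi_1(\nu)}$ whenever $\mu\le A\nu$. The Gromov--Milman theorem \cite{GM}, in the form of \cite[Section 4.4]{BGL}, states that
\begin{equation}\label{GM}
\|f-\E_\nu f\|_{\psi_1(\nu)}\le C\sqrt{C_P(\nu)}\qquad\mbox{for every $1$-Lipschitz $f$.}
\end{equation}
The KLS theorem reads as follows.

\begin{theorem}[\cite{BKL}]\label{KLS}
If $\nu$ has a log-concave density on $\R^d$, then $C_P(\nu)\le C\|\Cov(\nu)\|$.
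\end{theorem}

We also use the Pr\'ekopa--Leindler inequality, and the fact that a log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{LV}.

\subsection{Elements of convex geometry}
Set $a_n=n!\kappa_n$ and $\beta_n=a_n/a_{n-1}$. Then $\beta_n=\sqrt{2\pi}\,\E|G_n|$, where $G_n$ is standard Gaussian in $\R^n$. We have
\begin{equation}\label{beta}
\frac{\beta_n}{\sqrt n}\mbox{ is nondecreasing},\qquad\frac{\beta_n}n\mbox{ is nonincreasing},\qquad2\sqrt n\le\beta_n\le\sqrt{2\pi n}.
\end{equation}
The first claim follows from Jensen's inequality, because $|G_{n+1}|^2/(n+1)$ is an average of variables distributed as $|G_n|^2/n$. The second follows from $\beta_n/n=\int_{-1}^1(1-t^2)^{(n-1)/2}dt$. The third follows from $\beta_1=2$ and $\E|G_n|\le\sqrt n$.

The next facts can be found in \cite[Chapters 4, 5 and 7]{Schneider}. Item (3) is the consequence of the Alexandrov--Fenchel inequality observed by Chevet and McMullen; see also \cite{LMNPT}.

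\begin{proposition}\label{facts}
\
\begin{enumerate}
\item The measure $\Phi_j(K,\cdot)$ depends weakly continuously on $K$. Its restriction to an open set $O$ depends only on $K\cap O$.
\item Intrinsic volumes are monotone under inclusion. For nonempty compact convex sets $A_0,A_1$ and $\lambda\in(0,1)$,
$$v_k((1-\lambda)A_0+\lambda A_1)\ge v_k(A_0)^{1-\lambda}v_k(A_1)^\lambda.$$
\item The sequence $(i\rho_i)_{1\le i\le d}$ is nonincreasing.
\item If $K\subset r\mathbb B^d$, then $j\,v_j(K)\le r\beta_{d-j+1}\,v_{j-1}(K)$ (monotonicity of mixed volumes).
\item {\rm (Crofton formula)} Let $dL$ be the motion invariant measure on affine subspaces of codimension $k$, normalised so that those meeting a compact convex set $A$ have measure $v_k(A)$. Then
$$\int\Phi_l(K\cap L,\cdot)\,dL=\frac{a_{k+l}}{a_ka_l}\,\Phi_{k+l}(K,\cdot),\qquad0\le l\le d-k.$$
\end{enumerate}
\end{proposition}

The following lemma implies (\ref{main2}).

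\begin{lemma}\label{rho}
For $1\le j\le d$, we have $j^2\rho_j^2\le C(d-j+1)\Tr\Sigma_j$.
\end{lemma}
\begin{proof}
Take $r>2\sqrt{\Tr\Sigma_j}$ and $K'=K\cap(b_j+r\mathbb B^d)$. By Chebyshev's inequality, the open ball of centre $b_j$ and radius $r$ has $\mu_j$-measure at least $3/4$. Items (1), (4) and (2) above give
$$\tfrac34\,j\,v_j(K)\le j\,v_j(K')\le r\beta_{d-j+1}\,v_{j-1}(K).$$
We conclude by (\ref{beta}).
\end{proof}

\section{Further comments}\label{comments}

\subsection{Gaussian marginals}
We prove Corollary \ref{clt}. The passage from a thin shell to Gaussian marginals is the classical argument of Sudakov and of Diaconis and Freedman \cite{DF}.

Assume $b_j=0$, set $R^2=\Tr\Sigma_j$, and let $X,X'$ be independent with law $\mu_j$. Since $\E|X|\le R$,
$$\E\big[(|X|/R-1)^2\big]=2(1-\E|X|/R)\le2\Var(|X|)/R^2.$$
Hence (\ref{shell}) follows from Theorem \ref{main}.

Along the given sequence, $|X|/R\to1$ in probability, and $\E\langle X,X'\rangle^2\le\|\Sigma_j\|R^2=o(R^4)$. Let $G$ be an independent standard Gaussian vector and set $\varphi_G(u)=\E[e^{iu\langle X,G\rangle/R}\,|\,G]$. For every $u\in\R$,
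$$
\E\big|\varphi_G(u)-e^{-\frac{u^2}2}\big|^2=\E e^{-\frac{u^2|X-X'|^2}{2R^2}}-2e^{-\frac{u^2}2}\,\E e^{-\frac{u^2|X|^2}{2R^2}}+e^{-u^2}\longrightarrow0.
$$
Therefore the conditional law of $\langle X,G\rangle/R$ given $G$ converges weakly to $\mathcal N(0,1)$, in probability. Now $G/|G|$ is uniform on the sphere, $|G|/\sqrt d\to1$ in probability, and the limiting distribution function is continuous. This proves (\ref{clt1}). \qed

\subsection{Case of the convex hull of two balls}
We prove Proposition \ref{sharp}. The body $K$ is invariant under $O(n)\times O(n)$ and under the exchange of $x'$ and $x''$. So $b_j=0$ and $\Sigma_j$ is scalar. Since $K\subset\mathbb B^d$, we get $\|\Sigma_j\|\le1/d$. For $j>n$, a linear function satisfies (a). We therefore assume $\sqrt d\le j\le n$, and consider the $1$-Lipschitz function $t=|x'|$. By symmetry, $\E_jt=1/2$.

The set $M=\partial K\cap\{0<t<1\}$ is smooth and consists of the points $(tu,(1-t)u')$ with $u,u'\in\mathbb S^{n-1}$. Its area element is $\sqrt2\,t^{n-1}(1-t)^{n-1}dt\,du\,du'$. Its principal curvatures are $1/(\sqrt2t)$ and $1/(\sqrt2(1-t))$, each with multiplicity $n-1$, and $0$. Under $\mu_j(\cdot\,|M)$, the density of $t$ is thus proportional to
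$$
\sum_{a+b=j-1}\binom{n-1}a\binom{n-1}b\,t^a(1-t)^b.
$$
This is a mixture of the laws ${\rm Beta}(a+1,b+1)$, with weights proportional to $1/((n-1-a)!\,(n-1-b)!)$. In other words, $n-1-a$ has the binomial law $\mathcal B(d-1-j,\frac12)$, conditioned on its $j$ central values.

Since $\sqrt d\le j\le d/2$, the conditioning event has probability at least $c$, and each value of $a$ has probability at most $C/\sqrt d$. Hence $\Var(a)\ge cd$ for large $d$. As $\E[t\,|\,a]=(a+1)/(j+1)$, we obtain $\E_j[(t-\frac12)^2|M]\ge cd/j^2$. On $\partial K\setminus M$ we have $|t-\frac12|=\frac12$. Consequently
$$\Var_j(t)\ge c\,d/j^2\ge c\,(d/j)^2\|\Sigma_j\|.$$
The finitely many remaining dimensions are covered by decreasing $c$. This proves (a).

Now let $j=\lceil A\sqrt d\rceil$. Theorem \ref{main} gives $\Var_j(t)\le C/A^2$, so $\mu_j(M)\ge1/2$ if $A$ is large. The Beta laws above have variance at most $1/j$. By the de Moivre--Laplace theorem, the law of $t$ given $M$ converges to $\mathcal N(\frac12,\frac1{4A^2})$ conditioned on $[0,1]$. It follows that the variance of $|x|^2=t^2+(1-t)^2\in[\frac12,1]$ under $\mu_j$ stays bounded away from zero. By strict convexity of the exponential,
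$$\liminf_{n\to\infty}\E\varphi_G(1)=\liminf_{n\to\infty}\E_je^{-|x|^2/(2R^2)}>e^{-1/2},$$
which is incompatible with (\ref{clt1}). \qed

\section{A Poincar\'e inequality for random sections}\label{sections}

Throughout this section, we fix $0\le k\le d-1$ and $s>0$. Integrals in $L$ run over the affine subspaces of codimension $k$ that meet $K$.

\begin{definition}\label{defnu}
Let $(L,Z)$ have law proportional to $e^{-\pi\dist^2(z,K\cap L)/s^2}dL\,dz$, where $z$ ranges over $\R^d$. We denote by $\nu_{k,s}$ the law of $X=\Pi_{K\cap L}(Z)$.
\end{definition}

For $k=0$ and $s=1$, the vector $Z$ is $X_K$. In general, (\ref{wills}) for $K\cap L$ and the Crofton formula give
\begin{equation}\label{mixture}
\nu_{k,s}=\sum_{i=k}^dp_i\,\mu_i,\qquad\mbox{with $p_i$ proportional to }\ \frac{a_i}{a_{i-k}}\,s^{-i}v_i.
\end{equation}

For a continuous function $U:K\times\R^d\to\R$, set
$$
I_U(z)=\int\exp\Big(-\min_{x\in K\cap L}U(x,z)\Big)dL,\qquad J(U)=\int_{\R^d}I_U(z)\,dz.
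$$
The next lemma is a version, with a parameter $z$, of the Pr\'ekopa--Leindler inequality for quermassintegrals of Bobkov, Colesanti and Fragal\`a \cite{BCF} and of V.~Milman and Rotem \cite{MR}.

\begin{lemma}\label{PL}
Let $\lambda\in(0,1)$. Let $U,U_0,U_1$ be continuous on $K\times\R^d$, with $U_0$ and $U_1$ convex, and assume that
$$U((1-\lambda)q_0+\lambda q_1)\le(1-\lambda)U_0(q_0)+\lambda U_1(q_1),\qquad q_0,q_1\in K\times\R^d.$$
Then $I_U((1-\lambda)z_0+\lambda z_1)\ge I_{U_0}(z_0)^{1-\lambda}I_{U_1}(z_1)^\lambda$ for all $z_0,z_1$, and $J(U)\ge J(U_0)^{1-\lambda}J(U_1)^\lambda$.
\end{lemma}
\begin{proof}
Let $M_U(z,t)$ be the measure of the set of $L$ that meet $\{x\in K:U(x,z)\le t\}$. Then $I_U(z)=\int_\R M_U(z,t)e^{-t}dt$. Take $(z,t)=(1-\lambda)(z_0,t_0)+\lambda(z_1,t_1)$, and consider the compact convex sets $A_i=\{x\in K:U_i(x,z_i)\le t_i\}$. If both are nonempty, then $U(\cdot,z)\le t$ on $(1-\lambda)A_0+\lambda A_1$. Proposition \ref{facts}(2) gives
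$$M_U(z,t)\ge v_k((1-\lambda)A_0+\lambda A_1)\ge M_{U_0}(z_0,t_0)^{1-\lambda}M_{U_1}(z_1,t_1)^\lambda.$$
If one of them is empty, the right-hand side vanishes. It remains to apply the Pr\'ekopa--Leindler inequality in $t$, and then in $z$.
\end{proof}

\begin{proposition}\label{poincare}
We have
\begin{equation}\label{P1}
C_P(\nu_{k,s})\le C\big(s^2+\|\Cov(Z)\|\big).
\end{equation}
Moreover, let $x_0\in\R^d$ and $r,\delta>0$, and assume that $\nu_{k,s}(|\langle x-x_0,\theta\rangle|\le r)\ge\delta$ for every unit vector $\theta$. Then
\begin{equation}\label{P2}
C_P(\nu_{k,s})\le C_\delta\,(r^2+s^2),
\end{equation}
where $C_\delta$ depends only on $\delta$.
\end{proposition}

The proof combines two known devices. The first is the linearisation of the Pr\'ekopa--Leindler inequality, as in Bobkov and Ledoux \cite{BL}. The second is conditioning on a Gaussian observation, which underlies Eldan's stochastic localisation \cite{Eldan}; for the estimate in Step 2, compare Klartag and Ordentlich \cite{KO}.

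\begin{proof}
After a dilation, we may assume $s^2=2\pi$. The density of $Z$ is then proportional to $I_U$, for the convex function $U(x,z)=\frac12|x-z|^2$. By Lemma \ref{PL}, it is log-concave. Let $\tau$ be its Poincar\'e constant, so that $\tau\le C\|\Cov(Z)\|$ by Theorem \ref{KLS}. Set $Z'=Z+\sqrt\tau\,G$, where $G$ is a standard Gaussian vector independent of $(L,Z)$. Fix a smooth function $f:\R^d\to\R$.

\step{Step 1: The conditional variance}
Fix $z'\in\R^d$. Given $Z'=z'$, the pair $(L,Z)$ has density $J(U)^{-1}\exp(-\min_{K\cap L}U(\cdot,z))$, where now
$$U(x,z)=\frac12|x-z|^2+\frac1{2\tau}|z-z'|^2.$$
The minimum is still attained at $X=\Pi_{K\cap L}(z)$. We write $\E'$ for this conditional expectation, and regard $f$ and $g=(1+\tau)|\nabla f|^2$ as functions of $(x,z)$.

The Hessian form of $U$ is $Q(\xi,\zeta)=|\xi-\zeta|^2+|\zeta|^2/\tau$. It is positive definite, and $Q(\xi,\zeta)\ge|\xi|^2/(1+\tau)$ by the Cauchy--Schwarz inequality. Let $H=\max_K\|{\rm Hess}\,f\|$. Take $\epsilon>0$ so small that $U_\pm=U\pm\epsilon f$ are convex on $K\times\R^d$ and that $2\epsilon H(1+\tau)\le1$. If $x\pm\xi\in K$, Taylor's formula gives
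\begin{align*}
&\tfrac12U_+(x+\xi,z+\zeta)+\tfrac12U_-(x-\xi,z-\zeta)-U(x,z)\\
&\qquad\ge\tfrac12Q(\xi,\zeta)-\epsilon|\nabla f(x)||\xi|-\tfrac12\epsilon H|\xi|^2
\ge\frac{|\xi|^2}{4(1+\tau)}-\epsilon|\nabla f(x)||\xi|\ge-\epsilon^2g(x).
\end{align*}
Lemma \ref{PL} therefore yields
\begin{equation}\label{three}
J(U_+)\,J(U_-)\le J(U-\epsilon^2g)^2.
\end{equation}
Evaluating $U_\pm$ at $X$, we get $J(U_\pm)\ge J(U)\,\E'e^{\mp\epsilon f(X)}$. To bound the right-hand side of (\ref{three}), let $X_\epsilon$ minimise $(U-\epsilon^2g)(\cdot,z)$ on $K\cap L$. By strong convexity of $U(\cdot,z)$,
$$\tfrac12|X_\epsilon-X|^2\le U(X_\epsilon,z)-U(X,z)\le\epsilon^2\max_Kg.$$
The minimum of $U-\epsilon^2g$ is thus at least $U(X,z)-\epsilon^2g(X)-o(\epsilon^2)$, uniformly in $(L,z)$. So (\ref{three}) implies
$$\E'e^{\epsilon f(X)}\;\E'e^{-\epsilon f(X)}\le\big(1+\epsilon^2\,\E'g(X)+o(\epsilon^2)\big)^2.$$
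Comparing the terms of order $\epsilon^2$ and averaging over $z'$, we obtain
\begin{equation}\label{local}
\E\big[\Var(f(X)\,|\,Z')\big]\le2(1+\tau)\,\E|\nabla f(X)|^2.
\end{equation}

\step{Step 2: The conditional mean}
Set $\psi(Z')=\E[f(X)|Z']$ and $\chi(z)=\E\psi(z+\sqrt\tau G)$. The function $\psi$ is bounded, and $\sqrt\tau\,\nabla\chi(z)=\E[G\psi(z+\sqrt\tau G)]$. Bessel's inequality gives $\tau|\nabla\chi(z)|^2\le\Var(\psi(z+\sqrt\tau G))$. By the definition of $\tau$,
$$\Var(\chi(Z))\le\tau\,\E|\nabla\chi(Z)|^2\le\Var(\psi(Z'))-\Var(\chi(Z)).$$
Since $G$ is independent of $(X,Z)$, it follows that
$$\Var(\psi(Z'))=\Cov\big(f(X),\chi(Z)\big)\le\Big(\tfrac12\Var(f(X))\,\Var(\psi(Z'))\Big)^{1/2}.$$
Hence $\Var(\psi(Z'))\le\frac12\Var(f(X))$. Together with (\ref{local}), this gives $\Var(f(X))\le4(1+\tau)\E|\nabla f(X)|^2$, which proves (\ref{P1}).

\step{Step 3: The covariance of $Z$}
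Given $L$, the density of $Z$ is proportional to $e^{-\phi}$, with $\phi=\frac12\dist^2(\cdot,K\cap L)$. The map $\nabla\phi={\rm Id}-\Pi_{K\cap L}$ is $1$-Lipschitz. Integrating by parts as in \cite[Lemma 4.1]{GN}, we find, for a unit vector $\theta$,
$$\E\big[\langle Z-X,\theta\rangle^2\,|\,L\big]=\E\big[\partial_\theta^2\phi(Z)\,|\,L\big]\le1.$$
By Chebyshev's inequality and our assumption, $|\langle Z-x_0,\theta\rangle|\le r+\sqrt{2/\delta}$ with probability at least $\delta/2$. Since $\langle Z,\theta\rangle$ is log-concave, its standard deviation is at most $4(r+\sqrt{2/\delta})/\delta$. Now (\ref{P2}) follows from (\ref{P1}).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

Only (\ref{main1}) remains to be proved. We begin by centring the weights in (\ref{mixture}) at a given index.

\begin{lemma}\label{weights}
Let $1\le m\le j\le d$, $k=j-m$ and $s=\rho_j\beta_j/\beta_m$. Then
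$$p_{j-1}=p_j=\max_ip_i\ge c/\sqrt m.$$
The set $I=\{i:p_i\ge p_j/2\}$ is an interval of integers, and
$$|I|\le C\sqrt m,\qquad\frac1{|I|}\sum_{i\in I}\mu_i\le C\,\nu_{k,s}.$$
Finally, $\frac12\le\rho_i\beta_i/(\rho_j\beta_j)\le2$ whenever $i-1$ and $i$ belong to $I$.
\end{lemma}
\begin{proof}
By (\ref{mixture}),
\begin{equation}\label{ratio}
\frac{p_i}{p_{i-1}}=\frac{\rho_i\beta_i}{\rho_j\beta_j}\cdot\frac{\beta_m}{\beta_{i-k}},\qquad k<i\le d.
\end{equation}
Both factors equal $1$ at $i=j$. Both are nonincreasing in $i$, by (\ref{beta}) and Proposition \ref{facts}(3), because $\rho_i\beta_i=(i\rho_i)(\beta_i/i)$. So $(p_i)$ is log-concave, it is maximal at $j-1$ and $j$, and $I$ is an interval. If $i-1,i\in I$, the product in (\ref{ratio}) lies in $[\frac12,2]$. Its two factors are on the same side of $1$, which proves the last claim.

By (\ref{beta}) and (\ref{ratio}), the ratios $p_{j+r}/p_{j+r-1}$ and $p_{j-r-1}/p_{j-r}$ are at most $(1+r/m)^{-1/2}$ whenever $r\ge1$ and they are defined. For $r\ge\sqrt m$, this is at most $1-c/\sqrt m$. Summing gives $1\le C\sqrt m\,p_j$, and then $|I|\le2/p_j\le C\sqrt m$.

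Finally, set $p_i=0$ outside $\{k,\dots,d\}$. Since $j\pm|I|\notin I$, log-concavity gives $p_{j\pm r}\le2^{-r/|I|}p_j$ for $r\ge|I|$. Therefore $1\le C|I|p_j$, and $p_i\ge c/|I|$ for all $i\in I$.
\end{proof}

The choice $m=1$ gives a first concentration estimate. It has $i\rho_i^2$ where we want $\rho_i^2$, but it controls two neighbouring measures at once.

\begin{lemma}\label{crude}
Let $1\le i\le d$ and $a,b\in\{i-1,i\}$. For every $1$-Lipschitz function $f$,
$$\|f-\E_bf\|_{\psi_1(\mu_a)}\le C\big(\|\Sigma_b\|+i\rho_i^2\big)^{1/2}.$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{weights} with $j=i$ and $m=1$. We get a measure $\nu=\nu_{i-1,s}$ with $s^2\le Ci\rho_i^2$ and $\mu_a,\mu_b\le C\nu$. Every slab of half-width $2\|\Sigma_b\|^{1/2}$ centred at the barycentre of $\mu_b$ has $\mu_b$-measure at least $3/4$, and so has $\nu$-measure at least $c$. By (\ref{P2}) and (\ref{GM}), the norm $\|f-\E_\nu f\|_{\psi_1(\nu)}$ satisfies the announced bound. The same then holds with $\psi_1(\mu_a)$ or $\psi_1(\mu_b)$ in place of $\psi_1(\nu)$. The bound under $\mu_b$ controls $|\E_bf-\E_\nu f|$, and the result follows.
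\end{proof}

The third lemma compares consecutive curvature measures more precisely. It rests on a weighted form of the classical Minkowski integral formulas (see \cite{Reilly} for smooth hypersurfaces). We write $R_i^2=\E_i|x|^2$, for an arbitrary choice of origin.

\begin{lemma}\label{minkowski}
For $1\le i\le d$ and $w\in\mathcal C^1(\R^d)$,
\begin{equation}\label{onestep}
|\E_iw-\E_{i-1}w|\le\frac{R_i}i\,\|\nabla w\|_{L^2(\mu_i)}+\frac{\sqrt{2\pi}\,R_{i-1}}{i\rho_i}\,\|w\|_{L^2(\mu_{i-1})}.
\end{equation}
\end{lemma}
\begin{proof}
By Proposition \ref{facts}(1), we may assume that $K$ is a polytope. For a face $F$, let $N_F$ be its normal cone. Let $P_F$ be the orthogonal projection onto the linear space parallel to $F$, and set $Q_F={\rm Id}-P_F$. Define
$$\Theta_i(u)=\sum_{\dim F=i}\int_F\int_{N_F}u(x,y)\,e^{-\pi|y|^2}dy\,dx,$$
with the Lebesgue measures of dimensions $i$ and $d-i$. Inside $\Theta_i$, the symbols $P$ and $Q$ stand for $P_F$ and $Q_F$. The $x$-marginal of $\Theta_i$ is $\Phi_i(K,\cdot)$. Set $h(x,y)=2\pi\langle x,y\rangle$.

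\step{Step 1: Integration by parts}
Let $u$ be $\mathcal C^1$, with $u$ and $\nabla u$ of polynomial growth on $K\times\R^d$. For an $i$-face $F$ and a facet $E$ of $F$, let $n_{E,F}$ be the outer unit normal to $E$ within $F$. The divergence theorem on $F$, applied to the field $uP_Fx$, gives
$$\int_F\big(iu+\langle P_Fx,\nabla_xu\rangle\big)dx=\sum_{E\subset F}\int_Eu\,\langle x,n_{E,F}\rangle\,dx.$$
The facets of the cone $N_E$ are the cones $N_F$ with $F\supset E$ and $\dim F=i$. Their outer unit normals are $-n_{E,F}$. The divergence theorem on $N_E$, applied to the field $-ue^{-\pi|y|^2}Q_Ex$, gives
$$\int_{N_E}\big(hu-\langle Q_Ex,\nabla_yu\rangle\big)e^{-\pi|y|^2}dy=\sum_{F\supset E}\int_{N_F}u\,\langle x,n_{E,F}\rangle\,e^{-\pi|y|^2}dy.$$
Integrate the first identity over $N_F$ against $e^{-\pi|y|^2}dy$ and sum over $F$. Integrate the second over $E$ and sum over $E$. The right-hand sides then coincide, so that
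\begin{equation}\label{ipp}
\Theta_i\big(iu+\langle Px,\nabla_xu\rangle\big)=\Theta_{i-1}\big(hu-\langle Qx,\nabla_yu\rangle\big).
\end{equation}

\step{Step 2: The mean and variance of $h$}
Taking $u=1$ gives $\Theta_{i-1}(h)=iv_i$. Likewise $\Theta_i(h)=(i+1)v_{i+1}$, which also holds for $i=d$ if we set $v_{d+1}=\rho_{d+1}=0$. Next take $u=h$. Since $\langle P_Fx,y\rangle=0$ for $y\in N_F$, we obtain
$$\Theta_{i-1}(h^2)=i(i+1)v_{i+1}+2\pi\,\Theta_{i-1}(|Qx|^2).$$
Under the probability $\Theta_{i-1}/v_{i-1}$, the variable $h$ thus has mean $i\rho_i$. Its variance is at most
$$i\rho_i\big((i+1)\rho_{i+1}-i\rho_i\big)+2\pi R_{i-1}^2\le2\pi R_{i-1}^2,$$
by Proposition \ref{facts}(3).

\step{Step 3: Conclusion}
Take $u(x,y)=w(x)$ in (\ref{ipp}) and divide by $iv_i$. This gives
$$\E_iw-\E_{i-1}w=-\frac{\Theta_i(\langle Px,\nabla w\rangle)}{iv_i}+\frac{\Theta_{i-1}\big((h-i\rho_i)w\big)}{i\rho_i\,v_{i-1}}.$$
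The Cauchy--Schwarz inequality and Step 2 yield (\ref{onestep}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Place the origin at $b_j$, and set
$$\rho=\rho_j,\qquad\Lambda=\Lambda_j,\qquad S^2=R_j^2+j\rho^2,\qquad\ell=\frac{j\rho}S.$$
Note that $\ell\le\sqrt j$ and $\rho^2\le S^2/j\le\Lambda$. Let $\eta\in(0,\frac12)$ be a small universal constant, to be fixed at the end of Step 3. Until then, the constants $c,C$ do not depend on $\eta$.

If $\eta\ell\le1$, then $j\rho^2=\ell^2S^2/j\le\Lambda/\eta^2$, and (\ref{main1}) follows from Lemma \ref{crude} with $a=b=i=j$. We assume from now on that $\eta\ell>1$.

\step{Step 1: Choice of the sections}
Let $m=\lceil\eta^2\ell^2\rceil$, so that $m\le2\eta^2\ell^2\le j$. Take $k$, $s$ and $I$ as in Lemma \ref{weights}, and write $\nu=\nu_{k,s}$ and $\bar\mu=|I|^{-1}\sum_{i\in I}\mu_i$. Then
\begin{equation}\label{choice}
|I|\le C\eta\ell,\qquad\bar\mu\le C\nu,\qquad s^2\le\frac{Cj\rho^2}m\le\frac{C\Lambda}{\eta^2}.
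\end{equation}
For small $\eta$, we have $I\subset[j/2,2j]$. By (\ref{beta}) and the last claim of Lemma \ref{weights},
\begin{equation}\label{rhos}
c\rho\le\rho_i\le C\rho\qquad\mbox{whenever }i-1,i\in I.
\end{equation}

\step{Step 2: Bounding the second moments}
We claim that $R_i\le2S$ for all $i\in I$. Suppose that $i-1,i\in I$, and that $R_b\le2S$ for one index $b\in\{i-1,i\}$. Then $\|\Sigma_b\|+i\rho_i^2\le CS^2$, by (\ref{rhos}). Lemma \ref{crude}, applied to $f(x)=|x|$, shows that $\E_a|x|^4\le CS^4$ for both $a=i-1$ and $a=i$. Using (\ref{onestep}) with $w(x)=|x|^2$, we deduce
$$|R_i^2-R_{i-1}^2|\le\frac{CS^2}j+\frac{CS^3}{j\rho}\le\frac{CS^2}\ell.$$
We start from $R_j\le S$ and apply this inductively in both directions. There are fewer than $|I|$ steps, so by (\ref{choice}) the total increase of $R_i^2$ is at most $C\eta S^2$. For small $\eta$ this is less than $3S^2$. The induction therefore covers all of $I$, which proves the claim.

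\step{Step 3: Comparing $\mu_j$ with $\bar\mu$}
Let $w\in\mathcal C^1(\R^d)$. We insert Step 2 and (\ref{rhos}) into (\ref{onestep}), and use $S/j=\rho/\ell$. For $i-1,i\in I$, this gives
$$|\E_iw-\E_{i-1}w|\le\frac C\ell\Big(\|w\|_{L^2(\mu_{i-1})}+\rho\|\nabla w\|_{L^2(\mu_i)}\Big).$$
The difference $|\E_jw-\E_{\bar\mu}w|$ is at most the sum of these increments. By the Cauchy--Schwarz inequality, $\sum_{i\in I}\|u\|_{L^2(\mu_i)}\le|I|\,\|u\|_{L^2(\bar\mu)}$ for any $u$. Since $|I|/\ell\le C\eta$, we can now fix $\eta$ so small that
\begin{equation}\label{trace}
|\E_jw-\E_{\bar\mu}w|\le\frac18\Big(\|w\|_{L^2(\bar\mu)}+\rho\|\nabla w\|_{L^2(\bar\mu)}\Big).
\end{equation}

\step{Step 4: Bounding the Poincar\'e constant of $\nu$}
Choose a smooth function $\psi$ with $\mathbf 1_{[-2,2]}\le\psi\le\mathbf 1_{[-4,4]}$ and $|\psi'|\le1$. For a unit vector $\theta$, let $w(x)=\psi(\langle x,\theta\rangle/\sqrt\Lambda)$. Chebyshev's inequality gives $\E_jw\ge3/4$. As $|w|\le1$ and $\rho|\nabla w|\le1$, (\ref{trace}) gives $\E_{\bar\mu}w\ge1/2$. Hence
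$$\nu\big(|\langle x,\theta\rangle|\le4\sqrt\Lambda\big)\ge c.$$
By (\ref{P2}) and (\ref{choice}), we conclude that $C_P(\nu)\le C\Lambda$.

\step{Step 5: Conclusion}
By mollification, it suffices to consider a smooth $1$-Lipschitz function $f$. Subtract a constant so that $\E_\nu f=0$. By Step 4 and (\ref{GM}), there is $D$ with $\rho\le D\le C\sqrt\Lambda$ such that $\E_\nu e^{2|f|/D}\le2$. The functions $w=e^{\pm f/D}$ satisfy $\rho|\nabla w|\le w$. So (\ref{trace}) and (\ref{choice}) give
$$\E_je^{\pm f/D}\le\tfrac54\|w\|_{L^2(\bar\mu)}\le C\|w\|_{L^2(\nu)}\le C.$$
Therefore $\|f-\E_jf\|_{\psi_1(\mu_j)}\le C\sqrt\Lambda$, and (\ref{main1}) follows from Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{gap}}\label{gapproof}

Two points of $\partial K$ can be close in $\R^d$ and far apart in $\partial K$, as on the two sides of a flat body. The next lemma shows that this cannot happen for all three pairs in a triple.

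\begin{lemma}\label{triple}
If three points of $\partial K$ have mutual Euclidean distances at most $\delta$, then two of them are at geodesic distance at most $9\delta$.
\end{lemma}
\begin{proof}
Among three unit vectors, two have inner product at least $-1/2$. So two of the points, say $x$ and $x'$, have outer unit normals with $\langle n,n'\rangle\ge-1/2$. The point $q=x+2\delta(n+n')$ satisfies $\langle q-x,n\rangle\ge0$ and $\langle q-x',n'\rangle\ge0$. The segments $[x,q]$ and $[q,x']$ thus avoid the interior of $K$, and their lengths are at most $4\delta$ and $5\delta$. The $1$-Lipschitz map $\Pi_K$ sends their union to a path from $x$ to $x'$ in $\partial K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Write $\sigma=\mu_{d-1}$ and $D=\lambda_1(\partial K)^{-1/2}$.

\step{Step 1: Euclidean concentration}
Lemma \ref{rho} gives $d\rho_d^2\le C\|\Sigma_d\|$. Since $v_{d-1}$ is half the surface area, the divergence theorem gives $d\rho_d=2\E_{d-1}\langle x-b_{d-1},n(x)\rangle$, whence $d\rho_d^2\le4\|\Sigma_{d-1}\|$. Lemma \ref{crude} with $i=d$ now shows that
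\begin{equation}\label{euclid}
\Var_a(f)\le C\|\Sigma_b\|,\qquad a,b\in\{d-1,d\},
\end{equation}
for every $1$-Lipschitz function $f$ on $\R^d$. Taking $f$ linear, we see that $\|\Sigma_{d-1}\|$ and $\|\Sigma_d\|$ are of the same order. Linear test functions also give $\|\Sigma_{d-1}\|\le D^2$. It remains to show that $D\le C\|\Sigma_d\|^{1/2}$.

\step{Step 2: Three distant sets}
By the Gauss equation, $\partial K$ has nonnegative Ricci curvature. For such manifolds, \cite[Theorem 1.5]{Milman} gives two facts. First, every Borel set $A$ has boundary measure
$$\sigma^+(A)\ge\frac cD\min\big(\sigma(A),1-\sigma(A)\big).$$
Second, there is a function $u$ with median $0$, which is $1$-Lipschitz for the geodesic distance and satisfies $\E_\sigma|u|\ge cD$.

The Poincar\'e inequality gives $\E_\sigma u^2\le2\Var_\sigma(u)\le2D^2$. By the Paley--Zygmund inequality, after changing the sign of $u$ if necessary, there is $r\ge cD$ with $\sigma(u\ge5r)\ge c$. Also $\sigma(u\le0)\ge1/2$. The isoperimetric inequality then shows that the nondecreasing function $t\mapsto\sigma(u\le t)$ has derivative at least $c/D$ almost everywhere on $(0,5r)$. Hence the closed sets
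$$A_1=\{u\le0\},\qquad A_2=\{2r\le u\le3r\},\qquad A_3=\{u\ge5r\}$$
all have measure at least $c$. Their mutual geodesic distances are at least $2r$.

\step{Step 3: Conclusion}
The Euclidean distance to $A_i$ vanishes with probability at least $c$. By (\ref{euclid}), its mean under $\sigma$ is at most $C\|\Sigma_d\|^{1/2}$. So some point lies within Euclidean distance $C\|\Sigma_d\|^{1/2}$ of all three sets. Lemma \ref{triple}, applied to its nearest points in $A_1$, $A_2$ and $A_3$, gives $2r\le C\|\Sigma_d\|^{1/2}$. Since $r\ge cD$, the proof is complete.
\end{proof}

\end{document}
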